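\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\heading}[1]{\begin{center}\textsc{#1}\end{center}}
\begin{document}

\begin{center}
{\LARGE\bf A short proof of the oracle property for sparse Gaussian graphical
models with symmetry}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\centerline{ABSTRACT}
\medskip

\noindent
This article gives a short proof of the theorem of Gao and Massam (2012) that
SCAD-penalized composite likelihood has the oracle property in Gaussian
graphical models with symmetry. We minimize the criterion over a ball around the
true parameter whose radius equals the tuning parameter. A single mean value
identity at the minimizer then yields the root-$n$ rate, the exact zeros and the
normal limit. No preliminary estimator is constructed, and no sufficient
condition for a local minimum is checked. The proof covers the RCON and RCOR
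models together. We also show that, with probability tending to one, the
estimator is the only local minimizer near the truth, and is the global
minimizer in the RCON model.

\heading{1. Introduction}

In a Gaussian graphical model, a missing edge corresponds to a zero of the
concentration matrix. H{\o}jsgaard and Lauritzen (2008) added symmetry to such
models by coloring the vertices and edges. Edges of one color have equal
concentrations in their RCON model, and equal partial correlations in their RCOR
model. Gao and Massam (2012) estimated sparse versions of both by penalizing a
composite likelihood; see also Gao and Massam (2015). The main result of the
2012 paper, its Theorems 1 and 2, is the oracle property under the SCAD penalty
in fixed dimension: some local optimizer is root-$n$ consistent, sets the null
edge classes to zero, and has the same limit law as if those classes were known.

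There are two standard ways to prove a result of this kind. The first is due to
Fan and Li (2001), and Gao and Massam follow it. One expands the criterion
uniformly on spheres of radius $Mn^{-1/2}$ to trap a local optimizer. One then
expands the score uniformly inside these spheres to obtain sparsity, and finally
expands the penalized score equation to obtain normality. The second way starts
from the unpenalized estimator in the true submodel. One proves its existence,
rate and limit law, bounds the remaining coordinates of the score at that point,
and verifies that it is a local optimizer of the full nonconvex problem. Kim,
Choi, and Oh (2008) took this route for least squares, and Kwon and Kim (2012)
for likelihoods. Loh and Wainwright (2017) and Gauss and Nagler (2024) also
solve a reduced problem first.

Two further arguments are the closest to ours. Fan, Xue, and Zou (2014) studied
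the local linear approximation of Zou and Li (2008). From a good initial
estimate, it produces a convex problem with an $L_1$ penalty on the null
coordinates alone. They showed that the submodel estimator solves this problem
when its score is small. Loh and Wainwright (2015) and Loh (2017) bounded the
error of a stationary point by testing the first-order condition in the
direction of the true parameter, the latter within a ball of fixed radius. Their
bound is of the order of the tuning parameter $\lambda_n$, so the oracle
property needs a separate construction.

We borrow the $L_1$ form of the penalty and the test direction from these works,
and the comparison of the score with $\lambda_n$ from Fan and Li. Our
contribution is the observation that the separate steps merge if one minimizes
over the ball of radius exactly $\lambda_n$. The minimizer exists by compactness
and is consistent because the ball shrinks. On this ball the penalty can only
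pull toward the truth, so it drops out of the error bound. What remains is the
usual argument for an unpenalized estimator, which the second route needs as its
first step, together with one comparison that gives the zeros.

Sections 2.1 and 2.2 define the criterion and establish the facts about it that
we use. Section 2.3 proves the oracle property. Section 2.4 is a supplement on
uniqueness. The only probabilistic tools are the law of large numbers, the
central limit theorem and Slutsky's theorem.

\heading{2. Method}
\heading{2.1 Composite likelihood}

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors, with $p$ fixed and
$\Sigma$ positive definite, and put $C=n^{-1}\sum_iX_iX_i^T$. Under a
concentration matrix $K$ with columns $K_j$, the regression of $X_{ij}$ on the
other coordinates has residual $K_j^TX_i/K_{jj}$ and residual variance
$1/K_{jj}$. Up to a constant, the negative logarithm of the product of all these
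conditional densities is therefore $nF(K,C)$, where
\[
F(K,C)=\frac12\sum_{j=1}^p\Bigl(-\log K_{jj}+\frac{K_j^TCK_j}{K_{jj}}\Bigr).
\]
For symmetric $K$ with positive diagonal, $F$ is smooth in $(K,C)$ and affine in
$C$.

\begin{lem}\label{lem}
Let $C$ be positive definite. Then $F(\cdot,C)$ has zero gradient at $K=C^{-1}$,
and its Hessian is positive definite everywhere.
\end{lem}

\begin{proof}
Given a symmetric matrix $U$, write its columns as $U_j=\delta_jK_j+v_j$ with
$\delta_j=U_{jj}/K_{jj}$, so that the $j$th entry of $v_j$ is zero. The first
two derivatives of $F(K+tU,C)$ at $t=0$, computed in the Appendix, are
\begin{equation}\label{der}
\frac12\sum_j\Bigl(-\delta_j+\frac{(\delta_jK_j+2v_j)^TCK_j}{K_{jj}}\Bigr)
\quad\text{and}\quad
\sum_j\Bigl(\frac{\delta_j^2}{2}+\frac{v_j^TCv_j}{K_{jj}}\Bigr).
\end{equation}
If $K=C^{-1}$, then $CK_j$ is the $j$th unit vector and the first sum vanishes
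term by term. The second sum is positive unless all $\delta_j$ and $v_j$ vanish,
that is, unless $U=0$.
\end{proof}

\heading{2.2 The RCON and RCOR models}

Fix a partition $V_1,\dots,V_k$ of the vertices and a partition $E_1,\dots,E_l$
of the unordered pairs of distinct vertices. Let $T^{V_m}$ be the diagonal
indicator matrix of $V_m$, and $T^{E_s}$ the adjacency matrix of $E_s$. The
parameter $\theta$ has one coordinate for each class, and ranges over the open
convex set $\Theta$ on which the vertex coordinates are positive. In the RCON
model,
\[
K(\theta)=\sum_s\theta_{E_s}T^{E_s}+\sum_m\theta_{V_m}T^{V_m}.
\]
In the RCOR model the coordinates are partial correlations and conditional
variances, and
\[
K(\theta)=D^{-1/2}\Bigl(I-\sum_s\theta_{E_s}T^{E_s}\Bigr)D^{-1/2},
\qquad D=\sum_m\theta_{V_m}T^{V_m}.
\]
In both cases $K(\cdot)$ is smooth. Its derivative is injective, because
$\theta$ can be recovered smoothly from $K(\theta)$. The true value $\theta_0$
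satisfies $K(\theta_0)=\Sigma^{-1}$.

Write $L(\theta)=F(K(\theta),C)$, so that the negative composite log-likelihood
is $\ell_c=nL$. Put $g=\nabla L(\theta_0)$. The sensitivity and variability
matrices of one observation are $H=E\{\nabla^2L(\theta_0)\}$ and
$V=n\operatorname{var}(g)$.

Since $F$ is affine in $C$, taking expectations replaces $C$ by $\Sigma$. Lemma
\ref{lem} and the chain rule thus show that $E(g)=0$ and that $H$ is positive
definite. (Second derivatives of $K(\cdot)$ do not contribute to $H$, as they
multiply a zero gradient.) Also, $g$ is an average of independent, identically
distributed vectors that are quadratic in the $X_i$. Hence
\begin{equation}\label{clt}
\sqrt n\,g\rightarrow N(0,V)\quad\text{in distribution}.
\end{equation}
Finally, $C\to\Sigma$ in probability, and $\nabla^2L(\theta)$ is a continuous
function of $(\theta,C)$ that equals $H$ at $(\theta_0,\Sigma)$.

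\heading{2.3 Asymptotic properties}

The SCAD penalty of Fan and Li (2001), with a fixed $a>2$, is
\[
p_\lambda(t)=\int_0^t\min\Bigl\{\lambda,\frac{(a\lambda-x)_+}{a-1}\Bigr\}\,dx,
\qquad t\ge0.
\]
It is nondecreasing, equals $\lambda t$ on $[0,\lambda]$, and is constant on
$[a\lambda,\infty)$. The criterion to be minimized is
\[
Q(\theta)=\ell_c(\theta)+n\sum_{s=1}^lp_{\lambda_n}(|\theta_{E_s}|).
\]
Let $z$ index the nonzero coordinates of $\theta_0$, which include all vertex
classes, and let $z^c$ index the null edge classes. Put
$\gamma=\min_{j\in z}|\theta_{j0}|$.

Theorems \ref{thm1} and \ref{thm2} are those of Gao and Massam (2012), with the
same numbers, and hold in both models. Their statement speaks of a maximizer,
which corresponds to reversing the sign of $Q$. Its rate is misprinted as
$n^{1/2}$, while their proof has $n^{-1/2}$. As in that proof, existence of the
local optimizer is asserted with probability tending to one.

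\begin{thm}\label{thm1}
Suppose that $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. There is an
estimator $\hat\theta$ with $\|\hat\theta-\theta_0\|=O_p(n^{-1/2})$ which, with
probability tending to one, is a local minimizer of $Q$ and satisfies
$\hat\theta_{z^c}=0$.
\end{thm}

\begin{proof}
Take $n$ so large that $(a+1)\lambda_n<\gamma$, and let
$B_n=\{\theta:\|\theta-\theta_0\|\le\lambda_n\}\subset\Theta$. On $B_n$ we have
$|\theta_j|>a\lambda_n$ for $j\in z$ and $|\theta_j|\le\lambda_n$ for
$j\in z^c$, so
\begin{equation}\label{ball}
Q(\theta)/n=L(\theta)+\lambda_n\sum_{j\in z^c}|\theta_j|+\text{constant},
\qquad\theta\in B_n.
\end{equation}
Let $\hat\theta$ minimize $Q$ over the compact set $B_n$, with ties broken
lexicographically for measurability. Put $u=\hat\theta-\theta_0$ and
$w=\nabla L(\hat\theta)$. Then
\begin{equation}\label{id}
w=g+Au,\qquad A=\int_0^1\nabla^2L(\theta_0+tu)\,dt,
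\end{equation}
and $A\to H$ in probability because $\|u\|\le\lambda_n\to0$.

Moving from $\hat\theta$ toward $\theta_0$ keeps us in $B_n$ and does not
increase the penalty, so it cannot decrease $L$. Hence $u^Tw\le0$, and
\eqref{id} gives
\begin{equation}\label{rate}
u^TAu\le\|g\|\,\|u\|.
\end{equation}
As $H$ is positive definite and $g=O_p(n^{-1/2})$, we get $u=O_p(n^{-1/2})$.
Then $w=O_p(n^{-1/2})$ by \eqref{id}. Since $\sqrt n\lambda_n\to\infty$, the
event
\[
\Omega_n=\{\|u\|<\lambda_n,\ \|w\|<\lambda_n\}
\]
has probability tending to one. On $\Omega_n$ the point $\hat\theta$ is interior
to $B_n$, so it is a local minimizer of $Q$. If $\hat\theta_j\ne0$ for some
$j\in z^c$, differentiating \eqref{ball} in $\theta_j$ would give
$|w_j|=\lambda_n$, which $\Omega_n$ excludes.
\end{proof}

The limit law is read off the same identity. To state it in the form given by
Gao and Massam, put
\[
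\Sigma_1=\operatorname{diag}\{p''_{\lambda_n}(|\theta_{j0}|):j\in z\},\qquad
b_1=\bigl(p'_{\lambda_n}(|\theta_{j0}|)\operatorname{sign}(\theta_{j0}):
j\in z\bigr).
\]

\begin{thm}\label{thm2}
Under the conditions of Theorem \ref{thm1},
\[
\sqrt n\,(H_{zz}+\Sigma_1)
\{\hat\theta_z-\theta_{z0}+(H_{zz}+\Sigma_1)^{-1}b_1\}\rightarrow N(0,V_{zz})
\]
in distribution.
\end{thm}

\begin{proof}
Both $\Sigma_1$ and $b_1$ are zero once $a\lambda_n<\gamma$. On $\Omega_n$ we
have $u_{z^c}=0$, and differentiating \eqref{ball} in $\theta_z$ gives $w_z=0$.
The rows of \eqref{id} indexed by $z$ then read $A_{zz}u_z=-g_z$. Therefore
$\sqrt nH_{zz}u_z=-\sqrt n\,g_z+o_p(1)$, and \eqref{clt} finishes the proof.
\end{proof}

This completes the proof of the oracle property. It is unaffected if the vertex
classes are penalized too, since that only changes the constant in \eqref{ball}.
It is also unaffected if $K(\theta)$ is required to be positive definite, since
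this holds throughout $B_n$ for large $n$.

\heading{2.4 Uniqueness of the estimate}

The definition of $\hat\theta$ involves $\theta_0$, so it is natural to ask
which minimizer has been found. Inequality \eqref{rate} answers this as well.
For related results in other models, see Loh (2017) on local uniqueness and Kwon
and Kim (2012) on global optimality.

\begin{thm}\label{thm3}
Under the conditions of Theorem \ref{thm1}, there is a fixed closed ball $B$
centered at $\theta_0$ such that, with probability tending to one, $\hat\theta$
is the only local minimizer of $Q$ on $B$. Consequently, Theorems \ref{thm1} and
\ref{thm2} hold for every consistent sequence of local minimizers. In the RCON
model, with probability tending to one, $\hat\theta$ is the unique global
minimizer of $Q$ on $\Theta$.
\end{thm}

\begin{proof}
Let $2c$ be the smallest eigenvalue of $H$. By continuity, choose the radius
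$r\in(0,\gamma/2)$ of $B$ so that $\nabla^2L\succeq cI$ on $B$ whenever $C$ lies
in a suitable neighborhood of $\Sigma$ consisting of positive definite matrices.
We work on the event that $C$ lies there and $\|g\|<c\lambda_n$, whose
probability tends to one, and we take $n$ so large that $2a\lambda_n<r$.

The penalty terms indexed by $z$ are constant on $B$, and the others do not
increase as $\theta$ moves toward $\theta_0$. So the derivation of \eqref{rate}
applies to any local minimizer $\tilde\theta$ of $Q$ restricted to $B$, and
gives $\|\tilde\theta-\theta_0\|\le\|g\|/c<\lambda_n$. By \eqref{ball}, $Q$ is
strictly convex on $B_n$, whence $\tilde\theta=\hat\theta$. In particular, the
minimum of $Q$ over $B$ is attained at $\hat\theta$ alone.

In the RCON model $K(\cdot)$ is linear, so $L$ is convex on $\Theta$ by Lemma
\ref{lem}. On the boundary of $B$,
\[
L(\theta)-L(\theta_0)\ge cr^2/2-r\|g\|\ge cr^2/4,
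\]
and convexity extends the bound $cr^2/4$ to all of $\Theta\setminus B$. Since
$0\le p_{\lambda_n}\le a\lambda_n^2\to0$, for large $n$ we have
$Q(\theta)>Q(\theta_0)\ge Q(\hat\theta)$ throughout that set.
\end{proof}

\heading{3. Conclusion}

On the ball of radius $\lambda_n$ the oracle property reduces to the identity
\eqref{id}. Its inner product with the error gives the rate, its rows in $z^c$
give the zeros, and its rows in $z$ give the normal limit. The model enters only
through the smoothness of $L$, the limit \eqref{clt} and the convergence of the
Hessian to a positive definite matrix. Like the theorem of Gao and Massam, the
results concern a fixed dimension and a fixed true parameter. Several of the
works cited in Section 1 allow the dimension to grow, and our comparison with
them concerns only the fixed-dimensional case.

\bigskip
\noindent{\large\bf References}
\begin{description}

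\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. \emph{Journal of the American Statistical
Association} \textbf{96}, 1348--1360.

\item Fan, J., Xue, L., and Zou, H. (2014). Strong oracle optimality of folded
concave penalized estimation. \emph{Annals of Statistics} \textbf{42}, 819--849.

\item Gao, X. and Massam, H. (2012). Composite likelihood estimation of sparse
Gaussian graphical models with symmetry. arXiv:1208.4275.

\item Gao, X. and Massam, H. (2015). Estimation of symmetry-constrained Gaussian
graphical models: application to clustered dense networks. \emph{Journal of
Computational and Graphical Statistics} \textbf{24}, 909--929.

\item Gauss, J. and Nagler, T. (2024). Asymptotics for estimating a diverging
number of parameters -- with and without sparsity. arXiv:2411.17395, revised
2026.

\item H{\o}jsgaard, S. and Lauritzen, S. L. (2008). Graphical Gaussian models
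with edge and vertex symmetries. \emph{Journal of the Royal Statistical Society,
Series B} \textbf{70}, 1005--1027.

\item Kim, Y., Choi, H., and Oh, H.-S. (2008). Smoothly clipped absolute
deviation on high dimensions. \emph{Journal of the American Statistical
Association} \textbf{103}, 1665--1673.

\item Kwon, S. and Kim, Y. (2012). Large sample properties of the SCAD-penalized
maximum likelihood estimation on high dimensions. \emph{Statistica Sinica}
\textbf{22}, 629--653.

\item Lee, J. D. and Hastie, T. J. (2015). Learning the structure of mixed
graphical models. \emph{Journal of Computational and Graphical Statistics}
\textbf{24}, 230--253.

\item Loh, P.-L. (2017). Statistical consistency and asymptotic normality for
high-dimensional robust $M$-estimators. \emph{Annals of Statistics} \textbf{45},
866--896.

\item Loh, P.-L. and Wainwright, M. J. (2015). Regularized $M$-estimators with
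nonconvexity: statistical and algorithmic theory for local optima. \emph{Journal
of Machine Learning Research} \textbf{16}, 559--616.

\item Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without
incoherence: a case for nonconvex regularization. \emph{Annals of Statistics}
\textbf{45}, 2455--2482.

\item Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave
penalized likelihood models. \emph{Annals of Statistics} \textbf{36},
1509--1533.

\end{description}

\heading{Appendix}

We derive \eqref{der}. The $j$th column of $K+tU$ is $(1+t\delta_j)K_j+tv_j$,
and its $j$th entry is $(1+t\delta_j)K_{jj}$. Substitution in $F$ gives, for
small $t$,
\begin{multline*}
2\{F(K+tU,C)-F(K,C)\}\\
=\sum_j\Bigl\{-\log(1+t\delta_j)
+t\,\frac{(\delta_jK_j+2v_j)^TCK_j}{K_{jj}}
+\frac{t^2}{1+t\delta_j}\,\frac{v_j^TCv_j}{K_{jj}}\Bigr\}.
\end{multline*}
The coefficients of $t$ and $t^2$ yield \eqref{der}. The convexity of this
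composite likelihood is known (Lee and Hastie (2015)); the calculation is
included to keep the proof self-contained.

\end{document}
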